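# A Small Pool of Classifiers Suffices for All Convex Lipschitz Margin Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large margin methods optimize different statistics of the margin distribution, and different statistics lead to different classifiers. We show that one small pool of classifiers approximately serves all convex Lipschitz criteria. Fix any data distribution and any symmetric convex class of classifiers with outputs in $[-1,1]$. There are $\exp(O(\sqrt{\log(1/\varepsilon)}))$ members with the following property: for every classifier in the class, some function of their outputs is at least as good, up to $\varepsilon$, under all convex 1-Lipschitz margin losses simultaneously. For losses with slope at most $-1/K$ at the origin, $O(K^3\log^6(1/\varepsilon))$ members suffice. The earlier constructions known to us use a number polynomial in $1/\varepsilon$. We also show that the full family of losses can require $\Omega(\log(1/\varepsilon))$ linear classifiers, whereas one suffices for losses that trade the margin mean against an even penalty. The combining function is nonlinear, and we do not claim that the pool can be found efficiently.

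## 1 Introduction

The support vector machine (SVM) [1] judges a classifier by its smallest margins. Work on boosting showed that this can be misleading. Breiman [2] enlarged the minimum margin and obtained worse predictions. Reyzin and Schapire [3] pointed to the rest of the margin distribution, and Gao and Zhou [4] proved bounds involving the margin mean and variance. On this basis Zhang and Zhou [5] introduced the Large margin Distribution Machine (LDM), which adds these two statistics to the SVM objective.

A basic question remains. Mean and variance are one summary of a distribution, and averages of the lowest margins, hinge losses and exponential moments are others. Each has its own optimal classifier. If the whole margin distribution matters, how many classifiers are needed to do well under all such criteria? Constructions from the theory of omniprediction [6, 7, 8, 9] give bounds polynomial in $1/\varepsilon$ for accuracy $\varepsilon$. Even for the narrower family of matching losses, the construction in [9] combines $O(\varepsilon^{-2})$ linear models.

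In this paper, we prove that the answer is smaller than every positive power of $1/\varepsilon$. Consider a symmetric convex class with outputs in $[-1,1]$. Informally, an *$\varepsilon$-pool* is a subset whose outputs can be combined, nonlinearly, to match the margin distribution of any member up to $\varepsilon$ under a given family of losses. We obtain the following sizes.

| Convex 1-Lipschitz margin losses | Size of an $\varepsilon$-pool | Theorem |
|---|---|---|
| an even function minus a nonnegative multiple of the margin | $1$ | 1 |
| slope at most $-1/K$ at the origin | $O(K^3\log^6(1/\varepsilon))$ | 3 |
| all | $\exp(O(\sqrt{\log(1/\varepsilon)}))$ | 3 |
| all, for linear classifiers on a worst-case distribution | $\Omega(\log(1/\varepsilon))$ | 4 |

The upper bounds hold for every distribution and do not depend on the dimension. The proof uses random averages of the classifiers preferred by different losses. A fixed-point argument chooses the sampling probabilities so that a few averages make progress on many losses at once.

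Section 2 fixes notation. Section 3 constructs and analyzes the pools, and Section 4 proves the lower bound. Sections 5 and 6 cover earlier work and open questions.

## 2 Preliminaries

Let $(x,y)$ follow a distribution $\mathcal D$ on $\mathcal X\times\{+1,-1\}$, and put $z=(1+y)/2$. Let $\mathcal F$ be a nonempty convex set of measurable functions $f:\mathcal X\to[-1,1]$ with $\mathcal F=-\mathcal F$. The margin of $f$ is $yf(x)$. The main example is
$$\mathcal F=\{x\mapsto w^\top\phi(x):\|w\|\le1\},$$
where $\phi$ maps into the unit ball of a separable Hilbert space. Voting classifiers are another example.

Let $\mathcal L$ be the set of convex 1-Lipschitz functions $\ell:[-1,1]\to\mathbb R$. We use two convex subsets.

- For $K\ge1$, $\mathcal L_K$ contains the losses whose left derivative at $0$ is at most $-1/K$.
- $\mathcal L_{\rm even}$ contains the losses $\ell(t)=e(t)-\beta t$ with $e$ even and $\beta\ge0$.

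For every scale $B>0$, the hinge loss $(1-Bt)_+/B$ lies in $\mathcal L_1$, and the logistic loss $\ln(1+e^{-Bt})/B$ lies in $\mathcal L_2\cap\mathcal L_{\rm even}$. The LDM-type loss $\alpha(t-\bar\gamma)^2-\beta t+(r-t)_+$, with nonnegative parameters, lies in $\mathcal L_{1+2\alpha}$ after normalization.

We use three classical facts.

- **KKM lemma [10].** Let $C_1,\dots,C_J$ be closed subsets of the probability simplex in $\mathbb R^J$. If every $\mu$ lies in some $C_j$ with $\mu_j>0$, then the $C_j$ have a common point.
- **Minimax theorem [11].** If a real function of $(h,\ell)$ is convex and continuous in $h$ on a compact convex set, and affine in $\ell$ on a convex set, then $\min_h\sup_\ell=\sup_\ell\min_h$.
- **Variance of U-statistics [12].** The average of a symmetric $\{0,1\}$-valued function over all $s$-subsets of $n$ i.i.d. points has variance at most $s/(4n)$.

All implicit constants are absolute.

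## 3 Pools of Classifiers

We first formulate the problem in terms of probability thresholds, then give the construction and its guarantee.

### 3.1 Formulation

**Definition.** The classifiers $f_1,\dots,f_k\in\mathcal F$ form an *$\varepsilon$-pool* for $\mathcal L'\subseteq\mathcal L$ if, for every $f\in\mathcal F$, there is a measurable $h:\mathbb R^k\to[-1,1]$ with
$$E\,\ell\big(y\,h(f_1(x),\dots,f_k(x))\big)\le E\,\ell(yf(x))+\varepsilon\quad\text{for all }\ell\in\mathcal L'.\tag{1}$$

The pool does not depend on $f$, and $h$ does not depend on $\ell$. For $\mathcal L'=\mathcal L$, (1) is an approximate comparison of two margin distributions in the convex order. Taking $\ell(t)=\pm t$, $(t-\bar\gamma)^2/4$ and $(r-t)_+$ gives three consequences:

- the margin mean changes by at most $\varepsilon$;
- the margin variance grows by at most $4\varepsilon$;
- every hinge loss grows by at most $\varepsilon$.

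These are the three data-dependent terms of the LDM objective.

Call a loss *regular* if $\ell'$ is continuous, strictly increasing and nonpositive on $[-1,1]$. For such a loss, define
$$q(t)=\frac{\ell'(-t)}{\ell'(t)+\ell'(-t)},\qquad \omega(q(t))=-\ell'(t)-\ell'(-t).$$
The function $q$ is continuous and strictly increasing. Extend the *weight* $\omega$ to $[0,1]$ by its endpoint values. At $c=q(t)$ we have $(1-c)\omega(c)=-\ell'(t)$ and $c\,\omega(c)=-\ell'(-t)$. Hence
$$c\mapsto\omega(c)(z-c)\ \text{ is nonincreasing on }[0,1]\text{ for }z\in\{0,1\}.\tag{2}$$

Let $Q$ be the image under $q$ of Lebesgue measure on $[-1,1]$. It is atomless and has mass $2$. Put $t(c)=Q([0,c])-1$. Since $\frac{d}{ds}\ell(ys)=-\omega(q(s))(z-q(s))$, integration gives
$$\ell(ys)=\ell(-y)-\int\omega(c)(z-c)\,\mathbf 1[s>t(c)]\,Q(dc).\tag{3}$$

A *task* is a pair $(\ell_j,f_j)$ of a regular loss and a member of $\mathcal F$. Write $q_j,\omega_j,Q_j,t_j$ for the associated objects. For finitely many tasks and a nonzero vector $\theta\ge0$, put $|\theta|=\sum_j\theta_j$ and
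$$f_\theta=\frac1{|\theta|}\sum_j\theta_jf_j\in\mathcal F,\qquad Q_\theta=\sum_j\theta_jQ_j,\qquad t_\theta(c)=\frac{Q_\theta([0,c])}{|\theta|}-1.$$
The image of $Q_\theta$ under $t_\theta$ is $|\theta|$ times Lebesgue measure on $[-1,1]$. Integrals against $Q_\theta$ are zero when $\theta=0$, and $e_j$ denotes the $j$-th coordinate vector.

**Lemma 1.** *For every $x$ and every bounded nonincreasing $u$, the function*
$$W(\theta)=\int u(c)\,\mathbf 1[f_\theta(x)>t_\theta(c)]\,Q_\theta(dc)$$
*is positively homogeneous and superadditive.*

**Proof.** Homogeneity is immediate. Let $\sigma_\theta$ be the restriction of $Q_\theta$ to the initial segment $\{c:t_\theta(c)<f_\theta(x)\}$. Its mass is $\sum_j\theta_j(f_j(x)+1)$, which is linear in $\theta$. Thus $\sigma_\theta+\sigma_{\theta'}$ is dominated by $Q_{\theta+\theta'}$ and has the same mass as $\sigma_{\theta+\theta'}$. Among measures with these two properties, the restriction to an initial segment maximizes the integral of a nonincreasing function. ∎

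### 3.2 Construction

We begin with losses whose weights are constant, and then allow weights that agree only up to a factor.

#### 3.2.1 A Single Classifier

**Theorem 1.** *For every $\mathcal D$, $\mathcal F$ and $\varepsilon>0$, there is an $\varepsilon$-pool of size one for $\mathcal L_{\rm even}$. The function $h$ can be taken odd and nondecreasing.*

**Proof.** By Helly's selection theorem, the odd nondecreasing functions $[-1,1]\to[-1,1]$ form a compact convex set in $L^1$ of any probability measure. By the minimax theorem, we may therefore let $h$ depend on $\ell$.

Write $\ell(t)=e(t)-\beta t$. If $\beta=0$, take $h=0$. Otherwise clip the slopes of $e$ to $[-\beta,\beta]$, keeping $e(0)$. This gives a nonincreasing loss $\tilde\ell\le\ell$ that agrees with $\ell$ on some interval $[-t^*,t^*]$ and is constant on $[t^*,1]$. Clipping $h$ to $[-t^*,t^*]$ does not increase its $\tilde\ell$-loss. So it suffices to treat nonincreasing losses.

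Such a loss has $\ell'(t)=-2\beta(1-q(t))$, where $q$ is nondecreasing and $q(-t)=1-q(t)$ almost everywhere. Approximating $q$ in $L^1$ approximates $\ell$ uniformly, so we may assume that $q$ is an increasing bijection from $[-1,1]$ to $[0,1]$. Take a fine finite net of these losses modulo constants, and give each $\ell_j$ a near-minimizer $f_j\in\mathcal F$. It remains to do at least as well as $f_j$ on each task. That requirement is unaffected by rescaling, so assume $\omega_j\equiv1$.

For $\mu$ in the simplex, let $h_{j,\mu}=t_j\circ t_\mu^{-1}$. This function is odd and increasing, and $h_{j,\mu}(f_\mu)>t_j(c)$ exactly when $f_\mu>t_\mu(c)$. By (3) and Lemma 1 with $u(c)=z-c$,
$$\sum_j\mu_j\big[\ell_j(yf_j)-\ell_j(y\,h_{j,\mu}(f_\mu))\big]=W(\mu)-\sum_j\mu_jW(e_j)\ge0.$$
The expectation of each bracket is continuous in $\mu$, by bounded convergence. The KKM lemma gives a $\mu$ for which all these expectations are nonnegative. Then $f_\mu$ is the required classifier. ∎

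#### 3.2.2 Tasks with Comparable Weights

Lemma 1 evaluates all the averaged classifiers under a single weight. When the weights differ, a classifier that is good under its own weight may be bad under another, and including it may spoil the average. The next lemma overcomes this by examining random averages of every dyadic size.

Fix an integer $L\ge1$ and $\kappa\ge1$, and put
$$\mathcal N=\{1,2,4,\dots,2^L\},\qquad\zeta=2^{-L},\qquad\delta=\frac1{6400\,\kappa L}.$$
For a probability vector $\mu$, let $\theta^{(n)}$ be the vector of counts of $n$ independent draws from $\mu$. We identify a sample with its count vector.

**Lemma 2.** *Let $\Gamma>0$ and $|g_j|\le8$. Let $\mathrm{Pos}$ and $\mathrm{Neg}$ be nonnegative functions on the nonnegative orthant, with $\mathrm{Neg}$ positively homogeneous and subadditive. Suppose that, for all $\theta$ and $j$,*
$$\mathrm{Neg}(\theta+e_j)\le\kappa\big(\mathrm{Pos}(\theta+e_j)+\mathrm{Neg}(\theta)-g_j\big).\tag{4}$$
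*If $\Pr[\mathrm{Pos}(\theta^{(n)})>n\Gamma]\le\delta$ for every $n\in\mathcal N$, then $\sum_j\mu_jg_j\le3\Gamma+8\zeta$.*

**Proof.** Call a sample $\theta$ *quiet* if $\mathrm{Pos}(\theta)\le|\theta|\Gamma$. Let $\tau_j$ be the least $n\in\mathcal N$ for which $\theta^{(n-1)}+e_j$ is quiet with probability at least $1/2$. If there is none, let $\tau_j=\infty$.

*Step 1: $\mu\{j:\tau_j>n\}<8\delta/n$ for $n\in\mathcal N$.* Suppose not. Independently mark some of the draws with $\tau_j>n$, so that each of the $n$ draws is marked with probability exactly $8\delta/n$. Condition on a given draw being marked. The sample then fails to be quiet with probability above $1/2$, and another draw is marked with probability at most $8\delta\le1/4$.

Summing over the position of the unique marked draw, the sample fails to be quiet with probability at least $n\cdot(8\delta/n)/4=2\delta$. This contradicts the hypothesis.

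Summing the bound over the possible values of $\tau_j$ gives
$$M:=\sum_{j:\tau_j<\infty}\mu_j(\tau_j-1)\le16\delta L=\frac1{400\kappa}.$$

*Step 2.* Put $g_j^-=\max(-g_j,0)$, $g^-=\sum_j\mu_jg_j^-$ and $H=16\kappa(\Gamma+g^-)$. We prove by induction that
$$\Pr[\mathrm{Neg}(\theta^{(n)})>nH]\le\tfrac14\qquad\text{for all integers }0\le n\le2^L.\tag{5}$$
The case $n=0$ is clear.

Call a sample $I$ of size $\tau_j-1$ an *escort* for $j$ if $I+e_j$ is quiet and $\mathrm{Neg}(I)\le(\tau_j-1)H$. If $\tau_j\le n$, the induction hypothesis shows that an i.i.d. sample of that size is an escort with probability at least $1/4$. By (4), every escort satisfies
$$0\le\mathrm{Neg}(I+e_j)\le\kappa\big(\tau_j\Gamma+(\tau_j-1)H-g_j\big).\tag{6}$$

Draw $j_1,\dots,j_n$ and put $s_i=\tau_{j_i}-1$. We exclude four events. The last three involve only indices with $s_i\le n-1$, and the second and third cannot occur when $n=1$.

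1. Some $s_i>n-1$. Step 1, applied to the largest power of two not exceeding $n$, bounds the probability by $16\delta$.
2. For some $i$, fewer than $1/8$ of the $s_i$-subsets of the other draws are escorts for $j_i$. Given $j_i$, Chebyshev's inequality and the U-statistic bound give probability at most $16s_i/(n-1)$. The total probability is at most $32M$.
3. $\sum_is_i>(n-1)/8$. By Markov's inequality, the probability is at most $16M$.
4. $\kappa\sum_i\big((s_i+1)\Gamma+s_iH+g_{j_i}^-\big)>nH$. By Markov's inequality, the probability is at most $\kappa M+1/8$.

These probabilities sum to at most $1/4$.

Suppose none of the events occurs. For each $i$, choose $I_i$ uniformly among the subsets of the other draws that are escorts for $j_i$. Let $A_{li}$ be the probability that draw $l$ belongs to $I_i$. Then $A_{li}\le8s_i/(n-1)$, with $A=0$ if $n=1$, so every row sum of $A$ is at most one.

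The map $v\mapsto\mathbf 1-Av$ therefore sends $[0,1]^n$ into itself, and Brouwer's theorem gives a fixed point $v$. The equation $v+Av=\mathbf 1$ says that each draw is used with total weight one:
$$\theta^{(n)}=\sum_iv_i\,E_{I_i}[I_i+e_{j_i}].$$
Homogeneity, subadditivity and (6) bound $\mathrm{Neg}(\theta^{(n)})$ by the left side of event 4, and hence by $nH$. This proves (5).

*Step 3.* By (5), every $j$ with $\tau_j<\infty$ has an escort. So (6) gives $g_j\le\tau_j\Gamma+(\tau_j-1)H$. The remaining indices have mass at most $8\delta\zeta\le\zeta$. Therefore
$$\sum_j\mu_j\max(g_j,0)\le(M+1)\Gamma+MH+8\zeta\le3\Gamma+g^-+8\zeta.$$
Subtracting $g^-$ completes the proof. ∎

The construction maintains a finite partition $\mathcal P$ of $\mathcal X$. Cells of probability zero may be merged arbitrarily with other cells. Put $p_A=E[z\mid A]$ and
$$V_{\mathcal P}(c)=\sum_{A\in\mathcal P}\Pr(A)(p_A-c)_+.$$
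By (3), the least $\ell_j$-loss of a $[-1,1]$-valued score that is constant on cells is
$$E\,\ell_j(-y)-\int\omega_jV_{\mathcal P}\,dQ_j.$$
The *regret* $r_j(\mathcal P)$ is this quantity minus $E\,\ell_j(yf_j(x))$.

Call a finite set of tasks a *$\kappa$-group* if all weights are at most $4$ and $\omega_i\le\kappa\omega_j$, for all $i,j$, on the union of the supports of their measures. Fix such a group.

For a cell $A$, the gain at level $c$ of the test $f>t$ is
$$\Delta(f,t,c)=E\big[(z-c)\mathbf 1[f(x)>t]\mid A\big]-(p_A-c)_+.$$
For $c\le p_A$ it equals $E[(c-z)\mathbf 1[f(x)\le t]\mid A]$. Thus $|\Delta|\le1$, and $\Delta$ is continuous in $c$, nondecreasing on $[0,p_A]$ and nonincreasing on $[p_A,1]$. We call a function of $c$ with this shape *peaked*. By (3),
$$r_j(\mathcal P)=\sum_A\Pr(A)g_j^A,\qquad g_j^A=\int\omega_j(c)\,\Delta(f_j,t_j(c),c)\,Q_j(dc),\tag{7}$$
and $|g_j^A|\le8$.

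Let $G_\theta(c)$ be the maximum of $\Delta(f_\theta,t,c)$ over $t\in\zeta\mathbb Z\cap[-2,1]$. It is nonnegative, because both constant tests are included. Put $\delta'=\delta/(4L+4)$ and
$$T_\mu^A(c)=\max\big\{s\ge0:\Pr[G_{\theta^{(n)}}(c)\ge s]\ge\delta'\text{ for some }n\in\mathcal N\big\}.$$
This is the gain that a random average of a suitable size attains with probability at least $\delta'$.

Equivalently, $T_\mu^A$ is the maximum of $\min_{\theta\in S}G_\theta$ over the finitely many pairs $(n,S)$, where $S$ is a set of samples of size $n$ with $\Pr[\theta^{(n)}\in S]\ge\delta'$. Hence $T_\mu^A$ is continuous, peaked and $[0,1]$-valued. Each condition on $(n,S)$ is closed in $\mu$, so $\int\omega_jT_\mu^A\,dQ_j$ is upper semicontinuous in $\mu$.

**Lemma 3.** *For every cell $A$ and every probability vector $\mu$ on a $\kappa$-group,*
$$\sum_j\mu_jg_j^A\le\frac{12\kappa}{\delta}\sum_j\mu_j\int\omega_jT_\mu^A\,dQ_j+56\zeta.$$

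**Proof.** Write $T=T_\mu^A$, $g_j=g_j^A$ and $\bar\omega=\max_j\omega_j$. Let $d_\theta(c)=\Delta(f_\theta,t_\theta(c),c)$, with positive and negative parts $d_\theta^\pm$. Define
$$U_j(\theta)=\int\omega_jd_\theta\,dQ_\theta,\qquad\mathrm{Pos}(\theta)=\int\bar\omega\,d_\theta^+\,dQ_\theta,\qquad\mathrm{Neg}(\theta)=\max_j\big(-U_j(\theta)\big)_+.$$
By (2) and Lemma 1, each $U_j$ is homogeneous and superadditive, since the term involving $(p_A-c)_+$ is linear in $\theta$. So $\mathrm{Neg}$ is homogeneous and subadditive. Also $U_j(e_j)=g_j$.

For $\theta'=\theta+e_j$, comparability of the weights gives
$$\mathrm{Neg}(\theta')\le\kappa\int\omega_jd_{\theta'}^-\,dQ_{\theta'}\le\kappa\big(\mathrm{Pos}(\theta')-U_j(\theta')\big).$$
Superadditivity gives $U_j(\theta')\ge g_j-\mathrm{Neg}(\theta)$. This proves (4).

It remains to bound $\mathrm{Pos}$. Rounding $t_\theta(c)$ to the grid shows that
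$$d_\theta^+(c)\le G_\theta(c)+\Pr\big[|f_\theta(x)-t_\theta(c)|\le\zeta\mid A\big].$$
The last term has $Q_\theta$-integral at most $2\zeta|\theta|$.

Fix $n\in\mathcal N$ and let $\theta=\theta^{(n)}$. For each $s\in\{1,\frac12,\dots,\zeta\}$ and each side of $p_A$, take the point nearest to $p_A$ at which $T\le s$, if one exists. At each such point, $G_\theta>T$ has probability below $\delta'$. With probability at least $1-\delta/2$, we therefore have $G_\theta\le T$ at all these points.

Since $G_\theta$ is peaked, on this event $T(c)\le s$ implies $G_\theta(c)\le s$ for each of these $s$. Hence $G_\theta\le2T+\zeta$ everywhere, and
$$\mathrm{Pos}(\theta)\le2\int\bar\omega T\,dQ_\theta+16\zeta n.$$
The integral has expectation at most $n\kappa\sum_j\mu_j\int\omega_jT\,dQ_j$. By Markov's inequality, the hypothesis of Lemma 2 holds with
$$\Gamma=\frac{4\kappa}\delta\sum_j\mu_j\int\omega_jT\,dQ_j+16\zeta.$$
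Its conclusion is the claim. ∎

Lemma 3 concerns an average over tasks. The next theorem improves every task in the group.

**Theorem 2.** *Let $\rho=\delta/(24\kappa)$. Given a $\kappa$-group and a partition $\mathcal P$ with at most $2^L$ cells, there is a partition $\mathcal P'$ with at most $2^L$ cells such that*
$$r_j(\mathcal P')\le(1-\rho)\,r_j(\mathcal P)+17\zeta$$
*for every task in the group. The regret of any other task with weight at most $4$ grows by at most $8\zeta$.*

*The new cell of $x$ is determined by its old cell and at most $2L+2$ tests $f(x)>t$, with $t\in\zeta\mathbb Z$, chosen for that cell. Over all cells, these tests use $O(\kappa L^4)$ members of $\mathcal F$.*

**Proof.** Put $b_j(\mu)=\sum_A\Pr(A)\int\omega_jT_\mu^A\,dQ_j$. Let $C_j$ be the set of $\mu$ with
$$r_j(\mathcal P)\le\frac{12\kappa}\delta\,b_j(\mu)+56\zeta.\tag{8}$$
It is closed by upper semicontinuity. By (7) and Lemma 3, every $\mu$ lies in some $C_j$ with $\mu_j>0$. The KKM lemma gives a $\mu$ satisfying (8) for all $j$.

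For each $n\in\mathcal N$, draw $R=\lceil(2L+2)/\delta'\rceil$ independent copies of $f_{\theta^{(n)}}$. This gives $(L+1)R=O(\kappa L^4)$ classifiers.

For each cell $A$ and each $s\in\{1,\frac12,\dots,\zeta\}$, consider the endpoints of the closed interval $\{T_\mu^A\ge s\}$, when it is nonempty. At a given endpoint, the probability that no sampled classifier has a grid test with gain at least $s$ is at most $(1-\delta')^R\le e^{-2L-2}$. There are at most $2^L(2L+2)<e^{2L+2}$ endpoints in all. So some outcome supplies such a test for each of them.

Split each cell by its tests. Since gains are peaked, at every $c\in\{T_\mu^A\ge s\}$ one of the two endpoint tests has gain at least $s$. Splitting increases a cell's contribution to $V(c)$ by at least $\Pr(A)$ times the gain of any test used, and never decreases it. Hence $V(c)$ increases by at least
$$\sum_A\Pr(A)\big(T_\mu^A(c)/2-\zeta\big).$$

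Now divide $[0,1]$ into $2^L$ intervals of length $\zeta$, and merge the cells whose values $p_A$ fall in the same interval. Each value moves by at most $\zeta$, so $V$ decreases by at most $\zeta$. Since $\int\omega_j\,dQ_j\le8$, the claim about other tasks follows. For a task in the group, (8) gives
$$r_j(\mathcal P')\le r_j(\mathcal P)-b_j(\mu)/2+16\zeta\le(1-\rho)\,r_j(\mathcal P)+17\zeta.\qquad∎$$

Algorithm 1 repeats this step for several groups.

> **Algorithm 1** Pool construction
>
> **Input:** tasks divided into $\kappa$-groups, and an integer $L$.
>
> Start with an empty pool and $\mathcal P=\{\mathcal X\}$. For each group, repeat $\lceil L/\rho\rceil$ times:
>
> 1. Choose $\mu$ satisfying (8) for all tasks in the group.
> 2. For each $n\in\mathcal N$, draw $R$ averages of $n$ classifiers sampled from $\mu$. Redraw until the required tests exist, and add the successful batch to the pool.
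> 3. Split each cell by its tests, then merge cells with nearby values $p_A$.
>
> **Output:** the pool and $\mathcal P$.

### 3.3 Analysis

We now show that few groups are needed, even when every convex Lipschitz loss is allowed.

**Theorem 3.** *For every $\mathcal D$, every symmetric convex class $\mathcal F$ with outputs in $[-1,1]$, and every $\varepsilon\in(0,\frac12]$:*

*(a) $\mathcal L$ has an $\varepsilon$-pool of size $\exp(O(\sqrt{\log(1/\varepsilon)}))$;*

*(b) for every $K\ge1$, $\mathcal L_K$ has an $\varepsilon$-pool of size $O(K^3\log^6(1/\varepsilon))$.*

*In both cases, $h$ reads only $O(\log(1/\varepsilon))$ bits of each output.*

**Proof.** Let $\mathcal L'$ be the family in question. In (b) we may assume $K\le1/\varepsilon$, since otherwise (a) is stronger. We construct a finite partition $\mathcal P$, determined by the pool, such that
$$\min_{h\in[-1,1]^{\mathcal P}}E\,\ell(yh)\le\inf_{f\in\mathcal F}E\,\ell(yf)+\varepsilon\qquad\text{for all }\ell\in\mathcal L'.\tag{9}$$
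For each fixed $f$, the minimax theorem turns (9) into (1).

*Reduction to nonincreasing losses.* Suppose $\ell$ has a minimizer $t^*\ge0$, as every loss in $\mathcal L_K$ does. Then $\tilde\ell(t)=\ell(\min(t,t^*))$ is nonincreasing, lies in $\mathcal L'$ and is at most $\ell$. If $\hat h$ is $h$ clipped to $[-t^*,t^*]$, then $\ell(y\hat h)\le\tilde\ell(yh)$. So (9) for $\tilde\ell$ implies (9) for $\ell$. If all minimizers are negative, apply this argument to $\ell(-t)$ and change the signs of $f$ and $h$.

*Reduction to finitely many tasks.* Put $\eta=\varepsilon/10$. Take a finite $\eta$-net, in the uniform norm, of the nonincreasing losses in $\mathcal L'$ that vanish at $0$. Extend each member affinely to the left of $-1$, and replace it by
$$\frac1\eta\int_0^\eta\ell(t-s)\,ds+\eta\Big(\frac{t^2}2-2t\Big).$$
This changes it by at most $3\eta$. The resulting losses $\ell_j$ are regular, with $-2\le\ell_j'\le-\eta$, so $\omega_j\le4$. In case (b) they also satisfy $\ell_j'(0)\le-1/K$.

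Choose $f_j$ within $\eta$ of optimal for $\ell_j$. If every regret is at most $\eta$, then (9) holds: approximation costs $4\eta$ on each side, and the regret and the choice of $f_j$ cost $\eta$ each.

*Grouping in case (b).* We have $\omega_j(q_j(t))\ge-\ell_j'(-|t|)\ge1/K$. So all tasks form one $4K$-group.

*Grouping in case (a).* Use the coordinate $u=\ln\frac c{1-c}$, and put $U=\ln(2/\eta)$. Every $Q_j$ is supported in $|u|\le U$. Let $\psi_j(u)=\ln(c\,\omega_j(c))$. By (2), $\psi_j(u)$ is nondecreasing and $\psi_j(u)-u$ is nonincreasing. In particular, $\psi_j$ is 1-Lipschitz.

Put $s=\sqrt U$, and group the tasks by the integers $\lfloor\psi_j(u)/s\rfloor$ at the points $u\in s\mathbb Z\cap[-U,U]$. Since $\psi_j(0)\in[\ln\eta,\ln2]$, there are $O(s)$ possibilities at $u=0$. Moving outwards, there are at most two at each further point. The number of groups is thus $O(s\,4^s)$. Within a group, $|\psi_i-\psi_j|\le3s$ on $[-U,U]$, so we may take $\kappa=e^{3s}$.

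*Iteration.* Let $N$ be the number of groups, and run Algorithm 1. Regrets never exceed $8$. By Theorem 2, each final regret is at most
$$8e^{-L}+17\zeta/\rho+8\zeta N\lceil L/\rho\rceil.$$
Here $1/\rho=O(\kappa^2L)$, and both $\kappa$ and $N$ are bounded by a polynomial in $1/\varepsilon$. So the expression is at most $\eta$ for $L=\lceil C\log(1/\varepsilon)\rceil$, with $C$ a large absolute constant.

The pool has size $N\lceil L/\rho\rceil\cdot O(\kappa L^4)=O(N\kappa^3L^6)$, which gives both bounds. All tests use thresholds in $2^{-L}\mathbb Z$, which gives the last claim. ∎

The bound on precision matters. Without it, a single generic projection could identify every point of a finite sample. With the construction above, a pool for a training set also serves the underlying distribution.

**Corollary.** *Let $\mathcal F=\{w^\top\phi(\cdot):\|w\|\le1\}$, where $\|\phi\|\le1$. With unlimited computation, pools of the sizes in Theorem 3 can be obtained with probability $0.99$ from $\mathrm{poly}(1/\varepsilon)$ examples, regardless of the dimension.*

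**Proof.** From $O(\varepsilon^{-4})$ examples, form the empirical second-moment operator of $\phi(x)$. By Chebyshev's inequality, it is within $\varepsilon^2$ of its mean in Hilbert–Schmidt norm with probability $0.995$. Let $\Pi$ project onto its top $r=\lceil\varepsilon^{-2}\rceil$ eigenvectors. Its other eigenvalues are at most $1/r$, so $E(w^\top(I-\Pi)\phi(x))^2\le2\varepsilon^2$ whenever $\|w\|\le1$. Restricting $w$ to the range of $\Pi$ therefore costs at most $2\varepsilon$ for every loss in $\mathcal L$.

Apply Theorem 3 to this restricted class and the empirical distribution of a fresh sample. The final partition has $\mathrm{poly}(1/\varepsilon)$ cells. It is described by $\mathrm{poly}(1/\varepsilon)$ halfspaces in $\mathbb R^r$ and by merge tables of total size $\mathrm{poly}(1/\varepsilon)$. Hence the possible cells form a class of VC dimension $\mathrm{poly}(1/\varepsilon)$.

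By VC uniform convergence, $\mathrm{poly}(1/\varepsilon)$ examples ensure two things with probability $0.995$. The cell–label probabilities are accurate to total error $\varepsilon$. The distribution functions of all margins in the restricted class are uniformly accurate to $\varepsilon$. Both expectations in (1) then change by $O(\varepsilon)$ on passing to $\mathcal D$. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Lower Bound

In this section, we show that no fixed number of classifiers serves all margin criteria, even if $h$ reads their outputs exactly.

**Theorem 4.** *For every sufficiently small $\varepsilon$, there is a labeled distribution on the unit ball of $\mathbb R^d$, with $d=O(\log(1/\varepsilon))$, such that every $\varepsilon$-pool for $\mathcal L$ in the class $\{w^\top x:\|w\|\le1\}$ has at least $\frac1{100}\ln(1/\varepsilon)$ members.*

**Proof.** Let $n=\lfloor\frac1{22}\ln(1/\varepsilon)\rfloor$, $I=\{n+1,\dots,2n\}$ and $S=e^5$. Draw a level $i\in I$ and a label $y$ with probability $S^{yi}/Z$, where the normalizing constant satisfies $Z\le2S^{2n}$. Then draw $\xi\in\mathbb R^I$ from the Gaussian distribution with mean $ye_i$ and identity covariance. We first work with the unnormalized instance $(e_i,\xi)\in\mathbb R^{2n}$.

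For $j\in I$, define a cost and a linear score by
$$H_j(y,s)=S^{-yj}(1-ys)_+,\qquad s_j=u_{ij}+\xi_j,$$
where $u_{jj}=0$ and $u_{ij}=\mathrm{sign}(i-j)\big(1+\sqrt{20|i-j|}\big)$ otherwise.

*The score $s_j$ has small cost.* For a standard Gaussian $g$ and $a\ge0$, we have $E(g-a)_+\le0.4e^{-a^2/2}$. Level $j$ therefore contributes at most $0.8$ to $Z\,EH_j(y,s_j)$. A level at distance $r\ge1$ from $j$ contributes at most
$$S^r\cdot0.4S^{-2r}+S^{-r}\big(2.4+\sqrt{20r}\big).$$
Since $2\sum_{r\ge1}S^{-r}(2.8+\sqrt{20r})<0.2$, we get $Z\,EH_j(y,s_j)\le1$.

*A small pool has larger cost for some $j$.* Take $k\le n/4$ linear functions, and let $\Pi$ project onto the span of their $\xi$-parts. Since $\sum_j\|\Pi e_j\|^2\le k$, some $j$ has $\|\Pi e_j\|\le1/2$. Fix this $j$.

On level $j$, the $k$ outputs are functions of $\Pi\xi$. The laws of $\Pi\xi$ under the two labels have total variation distance at most $0.8\|\Pi e_j\|\le0.4$. Since $(1-s)_++(1+s)_+\ge2$, every score $s$ computed from these outputs satisfies
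$$Z\,EH_j(y,s)\ge2(1-0.4)=1.2.$$

*Conversion to a margin loss.* Let
$$\lambda_j(\gamma)=S^{-j}(n+1-\gamma)_++S^j(1-n-\gamma)_+.$$
Then $\lambda_j(y(n+s))-H_j(y,s)$ equals $S^j(1-2n-s)_+$ for $y=1$, and $S^{-j}(2n+1+s)_+$ for $y=-1$. In particular, it is nonnegative.

For $s=s_j$, we have $|u_{ij}|=O(\sqrt n)$. After multiplication by $Z$, the first term has expectation $e^{-\Omega(n^2)}$ and the second has expectation $O(nS^{-2n})$. So under $\lambda_j$, the linear score $n+s_j$ beats every function of the $k$ outputs by at least $(0.2-o(1))/Z$.

*Normalization.* Let $x=(e_i,\xi)/n$ if this vector lies in the unit ball, and $x=0$ otherwise. The second case has probability $e^{-\Omega(n^2)}$. For large $n$, the vector $w=((n+u_{ij})_{i\in I},e_j)/n^2$ has norm at most one, and $w^\top x=(n+s_j)/n^3$ in the first case.

The loss $\ell(t)=\lambda_j(n^3t)/(2n^3S^{2n})$ lies in $\mathcal L$. Under this loss, the gap is at least
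$$\frac{0.2-o(1)}{4n^3S^{4n}}-e^{-\Omega(n^2)}>e^{-21n}>\varepsilon.$$
Every $\varepsilon$-pool therefore has more than $n/4\ge\frac1{100}\ln(1/\varepsilon)$ members. ∎

## 5 Related Work

Garg and Roth [13] and Zhang and Zhou [5] each select a criterion of the margin distribution and optimize it. Gao and Zhou [4] and Larsen and Schalburg [14] bound the error of a classifier through its margins. These works do not ask how many classifiers all criteria together require.

The closest results concern omnipredictors, introduced by Gopalan et al. [6] and developed in [7, 8]. An omnipredictor is a probability estimate that can be post-processed to compete with a class under many losses, and (9) says that $x\mapsto p_A$ is one. These constructions enforce multicalibration or related conditions through a number of updates polynomial in $1/\varepsilon$. They are efficient given a learning oracle, which we do not claim for ours. To our knowledge, Theorem 3 is the first subpolynomial bound on the number of classifiers that holds for all convex Lipschitz margin losses, in every dimension and for every distribution.

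Hu, Tian and Yang [9] build on the Isotron algorithm [15]. They obtain an efficient omnipredictor for single-index models that combines $O(\varepsilon^{-2})$ linear models. Their matching losses, like $\mathcal L_{\rm even}$, depend on the label only through a linear term. Theorem 1 is an existence result in that spirit. Theorem 3 removes the restriction on the losses, which the hinge loss and the LDM loss do not satisfy in general.

Several ingredients come from elsewhere.

- Representation (3) goes back to Schervish [16], and (2) is a form of the convexity criterion of Reid and Williamson [17].
- For constant weights, Lemma 1 is the pooling inequality of Neyman and Roughgarden [18].
- Splitting and merging cells is the branching-program technique of Mansour and McAllester [19].
- Sampling at every dyadic rate follows the isolation idea of Valiant and Vazirani [20].
- Choosing a distribution by an equilibrium argument and then extracting a small set is analogous to work on stable committees [21].

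## 6 Conclusions

Different summaries of the margin distribution prefer different classifiers, but a very small pool contains enough information for all convex Lipschitz summaries. For a bounded symmetric convex class, its size is subpolynomial in $1/\varepsilon$. The size is polylogarithmic when the slope at the origin is negative and bounded away from zero, and it is one for the margin mean with an even penalty.

Two questions remain open. For the full family of losses, the optimal size lies between $\Omega(\log(1/\varepsilon))$ and $\exp(O(\sqrt{\log(1/\varepsilon)}))$, and we have not closed this gap. We also do not know whether the fixed-point step can be replaced by a polynomial-time procedure.
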